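# Monitoring Estimated Projections Beyond the Square-Root Barrier: How Many Fresh Observations Does a Trained Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model can be monitored by cumulating its squared predictions. Steland (2026) derived the null limit of this detector for a $d$-dimensional projection estimated from $m$ observations at rate $\sqrt{r_d/m}$, assuming $dr_d=O(m^{1-\eta})$. We go beyond this range in two ways. For least squares, the unchanged detector is valid if $d=o(m^{3/4})$, and this exponent is sharp. For general learners we recalibrate the detector on $o(m)$ fresh observations. It is then asymptotically equivalent to the detector that knows the projection, provided $r_d=o(m)$. The dimension is arbitrary for independent data, and $dr_d=o(m^{2\beta-1})$ suffices under physical dependence of order $\beta>1$. The theory covers trained hidden layers and controls false alarms even for inconsistent learners. A lower bound for all monitoring rules shows that, once $dr_d\gg m$, of the order of $r_d$ fresh observations are necessary.

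## 1 Introduction

A network should be retrained, and a portfolio rebalanced, when the data it receives have changed in a way that affects its output. Steland (2026) turned this principle into a sequential test. A vector $\hat v$ is estimated from a training sample $Y_1,\dots,Y_m\in\mathbb R^d$. Later values of $(\hat v^\top Y_t)^2$ are centred at their training average, cumulated, and compared with a boundary.

His main result (Theorem 3 there) states that the null limit is the same as for a known projection $v$, provided
$$\|\hat v-v\|_2=O_P\big(\sqrt{r_d/m}\big),\qquad dr_d=O(m^{1-\eta})\ \text{ for some }\eta>0.\tag{1}$$
If the support of $v$ is recovered exactly, its size replaces the factor $d$. For dense estimators $r_d$ is typically of order $d$, so (1) keeps $d$ below $\sqrt m$. The theorem also treats the features as given, so it does not cover estimated hidden layers.

The obstacle is that the training sample is used both to fit the predictor and to centre its output. We determine how far this can be tolerated and what can be done beyond that point. The resulting ranges are as follows.

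| Estimator and data | Steland (2026) | This paper | Detector |
|---|---|---|---|
| Least squares | $d=O(m^{1/2-\eta})$ | $d=o(m^{3/4})$ | unchanged |
| General, independent | $dr_d=O(m^{1-\eta})$ | $r_d=o(m)$, any $d$ | recalibrated |
| General, dependent | $dr_d=O(m^{1-\eta})$, $\beta>2$ | $r_d=o(m)$, $dr_d=o(m^{2\beta-1})$, $\beta>1$ | recalibrated |
| Inconsistent | not covered | level controlled | recalibrated |

The first row concerns a correctly specified regression whose Gram matrix has eigenvalues bounded below. The next two rows assume moment bounds in every direction. We also give a version for $\ell_1$-consistent estimators that needs only coordinatewise bounds.

The monitoring framework is due to Chu, Stinchcombe and White (1996) and Horváth et al. (2004). Recent work such as Bastian and Kutta (2025) shortens detection delays for directly observed series. The closest result on estimated predictors is by Bastian, Kutta and Langer (2026), who monitor the residual distribution of a network within held-out windows. They assume stationarity, a fixed input dimension, geometric sub-Gaussian dependence and a polynomial estimation rate. Their target differs from ours, and neither result contains the other. Like them, we decouple a learner from the future by replacing past innovations.

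Several other ingredients are known. Sample splitting removes complexity conditions in semiparametric inference (Chernozhukov et al., 2018). It has been studied for time series by Lunde (2019) and for retrospective change points by Qian et al. (2024). Our centring is a control variate estimator, as in prediction-powered inference and risk monitoring (Angelopoulos et al., 2023; Zhang et al., 2026). Plain splitting either monitors a predictor other than the deployed one or gives up part of the calibration sample. Our contribution is to avoid both losses asymptotically and to find the sharp conditions under which this is possible.

Section 2 defines the detectors and Section 3 gives their asymptotics. Section 4 contains the lower bounds. Applications are discussed in Section 5, and proofs are given in Section 6.

## 2 Monitoring Framework

We observe $Y_t=G_t(\epsilon_t,\epsilon_{t-1},\dots)\in\mathbb R^d$, $t\ge1$, with i.i.d. innovations $\epsilon_t$ (Wu, 2005). The dimension and the maps $G_t$ may depend on $m$, and limits are taken as $m\to\infty$.

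A *learner at time $s$* is a jointly measurable random function $\mathbb R^d\to\mathbb R$ determined by $(\epsilon_i)_{i\le s}$ and an independent seed. We identify a vector $w$ with the function $y\mapsto w^\top y$, and a function $h$ with the sequence $(h(Y_t))_t$.

The monitored functional is $\theta_t(f)=\mathbb E f(Y_t)^2$. For a learner, this and all similar quantities are computed for fixed $f$ and then evaluated at the learner. The null hypothesis is
$$H_0:\ \theta_t(f)=\theta_1(f)\ \text{ for all }t\ge1\text{ and all candidate predictors }f.$$
For projections we take this to mean that $\mathbb EY_tY_t^\top=M$ for all $t$.

### 2.1 Open-end monitoring

Fix $0\le\gamma<1/2$ and $\delta\ge0$. For a sequence $x$ and a calibration window $a+1,\dots,a+N$, put
$$Q_{a,N}(x;k)=\sum_{i=1}^kx_{a+N+i}-\frac kN\sum_{i=1}^Nx_{a+i},\qquad g(N,k)=N^{-1/2}(N+k)^{1-\gamma}k^\gamma ,$$
with $g(N,0)=0$. Suprema over $k$ are restricted to $k\ge1$.

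To estimate the variance, let $b=\lfloor\sqrt N\rfloor$. Let $U_j$ be $b^{-1/2}$ times the sum of $x$ over the $j$th block of length $b$ after time $a$, and let $\bar U$ be the mean of $U_1,\dots,U_b$. Set
$$\hat\sigma_{a,N}^2(x)=\frac1b\sum_{j=1}^b(U_j-\bar U)^2 .$$
Steland's statistic, which we call the *in-sample detector*, and its limit are
$$V_m=\sup_{k\ge\delta m}\frac{|Q_{0,m}(h;k)|}{\hat\sigma_{0,m}(h)\,g(m,k)},\quad h(y)=(\hat v^\top y)^2,\qquad \mathcal S_\delta=\sup_{\delta/(1+\delta)<t\le1}\frac{|B(t)|}{t^\gamma},$$
where $B$ is a standard Brownian motion. The critical value $c$ is the $(1-\alpha)$-quantile of $\mathcal S_\delta$.

### 2.2 The relay detector

Let $\hat f$ be the deployed learner, trained on all $m$ observations. Choose $m_0$ and $n\to\infty$ with $m_0+n\le m/2$, and put $N=m-m_0-n$. Let $\tilde f$ be a *pilot* learner at time $m_0$, and write $D=\hat f^2-\tilde f^2$. With $k'=\max(k-2n,0)$ and a constant $\lambda>0$, define
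$$R(k)=Q_{m_0+n,N}(\tilde f^2;k)+Q_{m+n,n}(D;k'),$$
$$\Gamma(k)=\hat\sigma_{m_0+n,N}(\tilde f^2)\,g(N,k)+\lambda\,\hat\sigma_{m+n,n}(D)\,g(n,k').$$
The *relay detector* signals at the first $k\ge\delta m$ with $|R(k)|>c\,\Gamma(k)$.

For the first $2n$ steps, $R$ cumulates the pilot's centred output. Afterwards its increments are $\hat f(Y_t)^2-\hat\theta$, where
$$\hat\theta=\frac1N\sum_{t=m_0+n+1}^m\tilde f(Y_t)^2+\frac1n\sum_{t=m+n+1}^{m+2n}D(Y_t).$$
The first average uses most of the training sample. The second is short, but its summands vary little when the two learners are close. We assume that no change occurs in the first $2n$ monitoring steps. Steland's alternative already excludes changes in the first $\delta m$ steps, with $\delta>0$.

Each learner is evaluated only on later data. In the present model one observation can determine the entire past (Andrews, 1984), so two-sided cross-fitting need not prevent overfitting.

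## 3 Asymptotics

### 3.1 Assumptions

Fix $q>4$ and $\beta>1$, and put $p=q/2$. Constants $K$ and $C$ do not depend on $m$. Let $(\epsilon_i')$ be an independent copy of the innovations. We write $Y_t^{(\ell)}$ for $Y_t$ with $\epsilon_{t-\ell}$ replaced by its copy, and $Y_t^{[s]}$ for $Y_t$ with all $\epsilon_i$, $i\le s$, replaced. Following the dependence-adjusted norms of Zhang and Wu (2017), let
$$[h]_r=\sup_{t\ge1,\,\ell\ge0}(1+\ell)^\beta\|h(Y_t)-h(Y_t^{(\ell)})\|_{L_r},\qquad \|f\|_*=\sup_t\|f(Y_t)\|_{L_q}+[f]_q .$$
Hölder's inequality gives
$$[ff']_p\le\|f\|_*\|f'\|_*.\tag{2}$$

**Assumption A–i.** The coordinate functions $y\mapsto y_j$ satisfy $\|y_j\|_*\le K$.

This is Steland's A–i with $\beta>2$ relaxed to $\beta>1$. It implies $\|w\|_*\le K\|w\|_1$. We say that A–i holds *in every direction* if $\|w\|_*\le K\|w\|_2$ for all $w$. This is true, for example, for centred Gaussian linear processes whose coefficient matrices have operator norm $O((1+\ell)^{-\beta})$.

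Call a family of functions *regular* if there are numbers $\sigma(h)\ge0$ such that, for every sequence $b\to\infty$ and uniformly over the family,
$$\sup_{a\ge b}\Big|\frac1b\operatorname{Var}\sum_{t=a+1}^{a+b}h(Y_t)-\sigma^2(h)\Big|\le o(1)\,[h]_p^2 .$$
If $G_t$ does not depend on $t$, every family with finite $[h]_p$ is regular (Lemma 1).

**Assumption A–ii.** The target $f_0$ is nonrandom with $\|f_0\|_*\le K$. The family $\{f_0^2\}$ is regular, and $\sigma_0=\sigma(f_0^2)\ge1/K$.

**Assumption A–iii.** There is a nonrandom class $\mathcal F$ of candidate predictors that contains $\hat f$ and $\tilde f$ with probability tending to one. Each $f\in\mathcal F$ satisfies $\|f\|_*\le K$ and $\theta_t(f)=\theta_1(f)$ for $t\le m+2n$. For some $\kappa=\kappa_m$ with $m\kappa^2=o(n^{2\beta-1})$,
$$\Big\|\sup_{f\in\mathcal F}|f(Y_t)-f(Y_t^{[s]})|\Big\|_{L_2}\le\kappa\,(t-s)^{1/2-\beta}\qquad\text{whenever }t-s>n.\tag{3}$$

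No bound on the complexity of $\mathcal F$ is imposed. For independent data, $Y_t=G_t(\epsilon_t)$, condition (3) holds with $\kappa=0$.

*Remark 1.* Two conventions differ from Steland (2026). First, we assume directly that the squared target has an asymptotically constant long-run variance, in place of his A–ii and A–iii. Second, $H_0$ refers to all candidate projections. Constancy of $v^\top\mathbb E(Y_tY_t^\top)v$ alone would allow the estimated functional to drift by order $\|\hat v-v\|_2$, which is not negligible.

### 3.2 The in-sample detector under $H_0$

Let $\hat M=m^{-1}\sum_{t\le m}Y_tY_t^\top$.

**Theorem 1.** *Assume $H_0$, A–i, and A–ii with $f_0=v$. Then $V_m\to\mathcal S_\delta$ in distribution in each of the following cases.*

*(i) $\hat v$ is any estimator with $\sqrt d\,\|\hat v-v\|_2=o_P(1)$. If $\hat v$ and $v$ have the same support with probability tending to one, $d$ may be replaced by its size.*

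*(ii) $d=o(m^{3/4})$ and $\hat v$ is the least squares estimator in the model $Z_t=v^\top Y_t+e_t$, $t\le m$. Here the $e_t$ are i.i.d., centred, independent of $(Y_t)$, and satisfy $\|e_t\|_{L_q}\le K$. Further, $\lambda_{\min}(M)\ge1/K$ and $P(\lambda_{\min}(\hat M)\ge1/K)\to1$.*

Part (i) contains the range (1). In part (ii) we have $r_d=d$, so $dr_d$ may be almost $m^{3/2}$.

### 3.3 The relay detector under $H_0$ and alternatives

Write $h^\circ$ for the centred sequence $h(Y_t)-\mathbb Eh(Y_t)$. The next theorem is our main result.

**Theorem 2.** *Assume A–ii and A–iii with $f_0\in\mathcal F$. Let $m_0+n=o(m)$ and*
$$\|\hat f-f_0\|_*+\|\tilde f-f_0\|_*=o_P\big(\sqrt{n/m}\big).\tag{4}$$
*Then, uniformly in $k\ge1$,*
$$R(k)=Q_{0,m}\big((f_0^2)^\circ;k\big)+\sum_{i=1}^k\big(\theta_{m+i}(\hat f)-\theta_1(\hat f)\big)+o_P(1)\,g(m,k),$$
$$\Gamma(k)=(1+o_P(1))\,\sigma_0\,g(m,k).$$
*In particular, under $H_0$, $\ \sup_{k\ge\delta m}|R(k)|/\Gamma(k)\to\mathcal S_\delta$ in distribution.*

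Thus the noise and the boundary are those of the detector that knows $f_0$ and calibrates on all $m$ observations. Under alternatives, including local ones, the drift is that of the deployed model. Since $n/m$ may vanish arbitrarily slowly, (4) requires no particular rate.

**Corollary 1.** *Assume $H_0$, A–i, and A–ii with $f_0=v$. Let $m_0+n=o(m)$, and let $\hat v_s$ be computed from the first $s$ observations. The conclusions of Theorem 2 hold for $\hat f=\hat v_m$ and $\tilde f=\hat v_{m_0}$ in each of the following cases.*

*(i) A–i holds in every direction, $\|\hat v_s-v\|_2=O_P(\sqrt{r_d/s})$ for $s\in\{m_0,m\}$, and*
$$\frac m{m_0}\,r_d=o(n),\qquad m+\frac m{m_0}\,dr_d=o(n^{2\beta-1}).\tag{5}$$

*(ii) $\|\hat v_s-v\|_1=o_P(\sqrt{n/m})$ for $s\in\{m_0,m\}$, and $m+nd^{2/q}=o(n^{2\beta-1})$.*

*For independent data the conditions involving $\beta$ can be omitted.*

Take $m_0=n=\lceil\eta_m m\rceil$ with $\eta_m\to0$ slowly. Then (5) holds as soon as
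$$r_d=o(m)\quad\text{and}\quad dr_d=o(m^{2\beta-1}).$$
Under Steland's assumption $\beta>2$, the last exponent exceeds $3$. Likewise, (ii) allows $d=o(m^{q(\beta-1)})$ and needs no support recovery.

False alarms can be controlled without any target $f_0$.

**Theorem 3.** *Assume $H_0$ and A–iii. Suppose that $\{f^2,\ f^2-f'^2:f,f'\in\mathcal F\}$ is regular and that $\sigma(f^2)\ge1/K$ on $\mathcal F$.*

*(i) Calibration on the fresh observations alone gives*
$$\sup_{k\ge\delta n}\frac{|Q_{m+n,n}(\hat f^2;k)|}{\hat\sigma_{m+n,n}(\hat f^2)\,g(n,k)}\to\mathcal S_\delta\quad\text{in distribution}.$$

*(ii) If $[D]_p=O_P(\sigma(D)+\sqrt{n/m})$, which is automatic when $n\asymp m$, then*
$$\limsup P(\text{the relay detector ever signals})\le P(\mathcal S_\delta\ge c)+P(\mathcal S_0\ge\lambda c).$$

For $\gamma=\delta=0$, $\alpha=0.05$ and $\lambda=2$, we have $c\approx2.24$, and the reflection principle bounds the last term by $2\cdot10^{-5}$.

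The next result allows changes that depend on the deployed model.

**Theorem 4.** *Let the data up to time $m+k^*$, where $2n\le k^*=O(m)$, come from a model satisfying $H_0$ and A–iii. Let $\|\hat f-\tilde f\|_*=O_P(\rho)$ for a nonrandom $\rho=\rho_m$. Suppose the later data satisfy, for a possibly random $\Delta$,*
$$\frac1m\sum_{i=1}^m\hat f(Y_{m+k^*+i})^2=\theta_1(\hat f)+\Delta+O_P(m^{-1/2}).$$
*If $|\Delta|/(m^{-1/2}+\rho n^{-1/2})\to\infty$ in probability, then $P\big(|R(k^*+m)|>c\,\Gamma(k^*+m)\big)\to1$.*

## 4 Sharpness of the conditions

We first consider arbitrary monitoring rules. Let $v=(1,0,\dots,0)^\top$. A *scenario* consists of independent $Y_t\sim N((1,\mu),I_d)$ for $t\le m+2n$, with $\|\mu\|_2\le1$, and a learner $\hat v$ at time $m$ with $\|\hat v-v\|_2=\rho$. In a null scenario the law of the data never changes. In an alternative scenario the mean becomes $(1,\mu')$ after time $m+2n$, where $\mu'$ may depend on the training stage. Let $\Delta$ be the resulting jump of $\theta_t(\hat v)$.

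**Theorem 5.** *Let $d\to\infty$, $n\ge1$, $\rho=\sqrt{r_d/m}\le1$ and $0<\eta<1$. Put*
$$\Delta_m=\frac{\eta\rho}3\min\Big(\sqrt{\frac dm},\frac1{\sqrt n}\Big).$$
*For every rule based on $v$, $\hat v$ and the entire data stream, there are a null scenario $P_0$ and an alternative scenario $P_1$ with*
$$P_0(\text{signal})+P_1\big(\text{no signal},\ \Delta\ge\Delta_m,\ \|\mu'\|_2\le1\big)\ge1-\eta-o(1).$$

We have $\sqrt m\,\Delta_m\to\infty$ exactly when $r_d/\max(m/d,n)\to\infty$. In that case no rule retains, for all estimators with this rate, the $m^{-1/2}$ sensitivity of a known projection. Theorem 1(i) covers $r_d=o(m/d)$, and Corollary 1, with a suitable $m_0$, covers $r_d=o(n)$. When $nd\ge m$, the bound also matches the term $\rho n^{-1/2}$ in Theorem 4. The proof uses a change that reacts to the deployed model. We do not claim the same bound for changes fixed in advance.

The remaining two results concern the specific detectors.

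**Theorem 6.** *Let $d=o(m)$. The false alarm probability of the in-sample detector tends to one in each of the following cases.*

*(i) The $Y_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma>0$, $\hat v$ minimises $w^\top\hat Mw$ subject to $\sum_jw_j=1$, and $d/\sqrt m\to\infty$.*

*(ii) In the regression of Theorem 1(ii), the $Y_t$ and $e_t$ are i.i.d. standard normal, $\|v\|_2=1$, and $d/m^{3/4}\to\infty$.*

**Theorem 7.** *Let $r_d\le n$ and $dr_d/n^{2\beta-1}\to\infty$. There are a stationary Gaussian process satisfying A–i in every direction, a target $v$ satisfying A–ii, and a learner with $\|\hat v-v\|_2^2\le r_d/m$, such that the relay detector with pilot $v$ signals with probability tending to one.*

Hence the exponents $3/4$ in Theorem 1 and $2\beta-1$ in (5) cannot be increased.

## 5 Applications

### 5.1 Deep neural networks

Suppose first that the hidden layers are fixed and the output layer is fitted by least squares. Under the conditions of Theorem 1(ii), the original procedure then allows a last hidden layer of width $o(m^{3/4})$.

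Now let all layers be trained. Suppose the inputs are stationary, have fixed dimension, and satisfy A–i with an exponent $\beta'>\beta$. Let $\mathcal F$ consist of all functions with $|f(0)|+\operatorname{Lip}(f)\le\Lambda$. Width and depth are unrestricted. By Lemma 1, (3) holds with $\kappa=O(1)$.

For $f,f_0\in\mathcal F$, put $e=\|(f-f_0)(Y_1)\|_{L_q}$. Replacing the innovation at lag $\ell$ changes $(f-f_0)(Y_t)$ by at most $\min(2e,C(1+\ell)^{-\beta'})$ in $L_q$. Therefore
$$\|f-f_0\|_*\le Ce^{1-\beta/\beta'}.$$
So Theorem 2 applies to every training algorithm with values in $\mathcal F$ whose predictions are $L_q$-consistent for some $f_0\in\mathcal F$ satisfying A–ii. One takes $m_0=\lceil\sqrt m\rceil$ and lets $n/m\to0$ slowly. The weights need not converge or be identifiable.

### 5.2 Financial portfolio optimization

The sample minimum variance portfolio understates its own risk (El Karoui, 2010). For i.i.d. centred Gaussian returns, the proof of Theorem 6 gives coordinates in which the data are standard normal and $r_d=d$. Hence, for every $\Sigma>0$, the in-sample detector is valid if $d=o(\sqrt m)$ and fails if $\sqrt m\ll d\ll m$. The relay detector, with suitable $m_0$ and $n$, is valid for all $d=o(m)$.

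## 6 Proofs

Define the seminorm
$$T_{a,N}(x)=\sup_{k}\frac{|\sum_{i\le k}x_{a+N+i}|}{g(N,k)}+\frac{|\sum_{i\le N}x_{a+i}|}{\sqrt N}+\hat\sigma_{a,N}(x).$$
The function $g(N,\cdot)$ is increasing, and for $k\ge1$
$$g(N,k)\ge\max\big(N^{1/2-\gamma}k^\gamma,\ kN^{-1/2}\big).\tag{6}$$
Hence $\sup_k|Q_{a,N}(x;k)|/g(N,k)+\hat\sigma_{a,N}(x)\le T_{a,N}(x)$. Adding a constant to $x$ changes neither $Q$ nor $\hat\sigma$.

The first two lemmas use standard martingale and finite-memory approximations (Wu, 2005; Liu and Lin, 2009).

**Lemma 1.** *(i) Let $r\in\{p,q\}$, $\xi=h^\circ$ and $\xi_t^L=\mathbb E(\xi_t\mid\epsilon_t,\dots,\epsilon_{t-L})$. For finite sets $I$, $L\ge1$ and $t>s$,*
$$\Big\|\sum_{t\in I}\xi_t\Big\|_{L_r}\le C[h]_r\sqrt{|I|},\qquad\Big\|\sum_{t\in I}(\xi_t-\xi_t^L)\Big\|_{L_r}\le C[h]_rL^{1-\beta}\sqrt{|I|},$$
$$\|h(Y_t)-h(Y_t^{[s]})\|_{L_r}\le C[h]_r(t-s)^{1/2-\beta}.$$
*If $G_t$ does not depend on $t$, the family of all $h$ with $[h]_p<\infty$ is regular.*

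*(ii) If a random sequence satisfies $\|\sum_{t\in I}x_t\|_{L_p}\le A\sqrt{|I|}$ for all intervals $I$, then $\|T_{a,N}(x)\|_{L_p}\le CA$.*

**Proof of Lemma 1:** (i) With $\xi_t^{-1}=0$, put
$$\pi_{t,\ell}=\xi_t^\ell-\xi_t^{\ell-1}=\mathbb E\big(h(Y_t)-h(Y_t^{(\ell)})\mid\epsilon_t,\dots,\epsilon_{t-\ell}\big).$$
Then $\xi_t=\sum_{\ell\ge0}\pi_{t,\ell}$ and $\|\pi_{t,\ell}\|_{L_r}\le[h]_r(1+\ell)^{-\beta}$. We use Burkholder's inequality for martingale differences, $\|\sum d_i\|_{L_r}^2\le C\sum\|d_i\|_{L_r}^2$.

For fixed $\ell$, the $\pi_{t,\ell}$ are reversed martingale differences in $t$. Summing the resulting bounds over $\ell\ge0$, or over $\ell>L$, gives the first two claims. For fixed $t$, they are martingale differences in $\ell$, and the terms with $\ell<t-s$ are the same for $Y_t$ and $Y_t^{[s]}$. This gives the third claim.

Finally, $\pi_{t,\ell}$ and $\pi_{t',\ell'}$ are orthogonal unless $t-\ell=t'-\ell'$. Thus $|\operatorname{Cov}(\xi_t,\xi_{t+j})|\le C[h]_p^2(1+j)^{-\beta}$. Under stationarity this summable bound gives regularity, with $\sigma^2(h)$ the sum of the autocovariances.

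(ii) Let $S_k=\sum_{i\le k}x_{a+N+i}$. Decomposing $S_k$ into dyadic intervals and using $p>2$ gives
$$\Big\|\max_{k\le2^j}|S_k|\Big\|_{L_p}\le A\sum_{i=0}^j2^{(j-i)/p}2^{i/2}\le CA2^{j/2}.$$
By (6),
$$\Big\|\max_{2^j\le k<2^{j+1}}\frac{|S_k|}{g(N,k)}\Big\|_{L_p}\le CA\min\big((2^j/N)^{1/2-\gamma},(N/2^j)^{1/2}\big).\tag{7}$$
The sum over $j$ is at most $CA$. The second term of $T$ has norm at most $A$. So has the third, since $\hat\sigma^2\le b^{-1}\sum_{j\le b}U_j^2$. ∎

**Lemma 2.** *Let $h=h_m$ be nonrandom and regular, with $[h]_p\le C$ and $\sigma(h)\to s\ge0$. If $N\to\infty$, then for arbitrary $a=a_m$,*
$$\Big(\sup_{k\ge\delta N}\frac{|Q_{a,N}(h^\circ;k)|}{g(N,k)},\ \hat\sigma_{a,N}(h^\circ)\Big)\to(s\mathcal S_\delta,\ s)\quad\text{in distribution}.$$

**Proof of Lemma 2:** Let $\xi=h^\circ$, define the block sums $U_j$ for all $j\ge1$, and put $L=\lfloor\sqrt b\rfloor$. Obtain $U_j'$ from $U_j$ by deleting the first $L$ terms and replacing $\xi_t$ by $\xi_t^L$. The $U_j'$ are independent. By Lemma 1, for any finite set $J$,
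$$\Big\|\sum_{j\in J}(U_j-U_j')\Big\|_{L_p}\le C\big(L^{1-\beta}+\sqrt{L/b}\big)\sqrt{|J|}=o(1)\sqrt{|J|}.$$
Hence $\|U_j'\|_{L_p}\le C$, and regularity gives $\mathbb EU_j'^2\to s^2$ uniformly in $j\ge2$. The weak law of large numbers yields $\hat\sigma\to s$ in probability.

By Lyapunov's theorem, the finite-dimensional laws of $u\mapsto N^{-1/2}\sum_{i\le Nu}\xi_{a+i}$ converge to those of $sB$. The $L_p$ increment bound with $p>2$ gives tightness of the interpolated process on compact intervals.

Now set $S_k$ to zero outside $[\eta N,N/\eta]$. By (7), this changes the supremum by $O(\eta^{1/2-\gamma})$ in $L_p$, uniformly in $m$. Apply the continuous mapping theorem and then let $\eta\to0$, using the law of the iterated logarithm for the limit. The supremum converges to
$$s\sup_{t>\delta}\frac{|B_1(t)-tB_2(1)|}{(1+t)^{1-\gamma}t^\gamma},$$
with independent Brownian motions $B_1,B_2$. The process $B_1(t)-tB_2(1)$ has the same covariance as $(1+t)B(t/(1+t))$, so this limit has the law of $s\mathcal S_\delta$. ∎

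Under A–iii we may assume that the learners always lie in $\mathcal F$, by replacing them with a fixed member otherwise.

**Lemma 3.** *Assume A–iii. Let $f,f'$ be $\mathcal F$-valued learners at time $s$, let $a=s+n$ and $n\le N\le m$, and put $x_t=f(Y_t)^2-f(Y_t^{[s]})^2$. Then*
$$\mathbb E\,T_{a,N}(x)=o\big(\sqrt{N/m}\big).\tag{8}$$
*Moreover, $T_{a,N}((f^2)^\circ)=O_P(1)$ and*
$$T_{a,N}\big((f^2-f'^2)^\circ\big)=O_P(1)\,\|f-f'\|_*+o_P\big(\sqrt{N/m}\big).\tag{9}$$

**Proof of Lemma 3:** The sequence $(Y_t^{[s]})_{t>s}$ has the law of $(Y_t)_{t>s}$ and is independent of $(f,f')$. In particular $\|f(Y_t^{[s]})\|_{L_2}\le K$.

Let $E_t$ be the supremum in (3). Then $|x_t|\le2|f(Y_t^{[s]})|E_t+E_t^2$. Put $\omega=\kappa n^{1/2-\beta}$, which is $o(m^{-1/2})$. The Cauchy–Schwarz inequality gives
$$\mathbb E|x_t|\le C\omega\Big(\frac n{t-s}\Big)^{\beta-1/2},\qquad t>a.$$
Since $g$ is increasing and $\hat\sigma_{a,N}(x)\le b^{-1}\sum_{i\le N}|x_{a+i}|$,
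$$T_{a,N}(x)\le\frac3{\sqrt N}\sum_{i\le N}|x_{a+i}|+\sum_{i\ge1}\frac{|x_{a+N+i}|}{g(N,i)} .$$
By (6), the expectation of the right side is at most
$$C\omega\Big(\sqrt N+N^{\gamma-1/2}\sum_{i\le N}i^{-\gamma}+\sqrt N\sum_{i>N}\frac{(N/i)^{\beta-1/2}}i\Big)\le C\omega\sqrt N.$$
This proves (8).

For the other claims, use (8) to replace $Y_t$ by $Y_t^{[s]}$. Then condition on $(f,f')$ and apply Lemma 1. By (2), $[f^2]_p\le K^2$ and $[f^2-f'^2]_p\le2K\|f-f'\|_*$. ∎

**Proof of Theorem 1:** Write $T=T_{0,m}$, $u=\hat v-v$ and $W_t=Y_tY_t^\top-M$. Up to a term not depending on $t$, the difference $(\hat v^\top Y_t)^2-(v^\top Y_t)^2$ equals
$$x_t=2u^\top W_tv+u^\top W_tu.$$
Apply Lemma 2 to $(v^\top y)^2$ along subsequences on which $\sigma_0$ converges. It then suffices to prove $T(x)=o_P(1)$. By (2) and Lemma 1,
$$\sum_jT\big((Wv)_j\big)^2=O_P(d),\qquad\sum_{j,l}T(W_{jl})^2=O_P(d^2).\tag{10}$$

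(i) Since $T$ is a seminorm, the Cauchy–Schwarz inequality and (10) give
$$T(x)=O_P(1)\big(\sqrt d\,\|u\|_2+d\,\|u\|_2^2\big)=o_P(1).$$
Under support recovery, restrict the sums in (10) to the support.

(ii) Let $\tau^2=\operatorname{Var}e_1$ and $\Omega=\{\lambda_{\min}(\hat M)\ge1/K\}$. On $\Omega$ we have $u=He$, where $H$ depends only on the design and $HH^\top=\hat M^{-1}/m$. Thus $\|H\|_{op}^2\le K/m$. Decompose
$$x_t=x_t'+\frac{\tau^2}m\operatorname{tr}(M^{-1}W_t)+\frac{\tau^2}m\operatorname{tr}\big((\hat M^{-1}-M^{-1})W_t\big),\tag{11}$$
where
$$x_t'=2e^\top H^\top W_tv+e^\top H^\top W_tHe-\tau^2\operatorname{tr}(H^\top W_tH).$$

For independent centred variables with bounded moments of order $2p$, Whittle (1960) proved
$$\|w^\top e\|_{L_p}\le C\|w\|_2,\qquad\|e^\top Ae-\mathbb Ee^\top Ae\|_{L_p}\le C\|A\|_F .$$
Apply these inequalities conditionally on $(Y_t)$. With $W_I=\sum_{t\in I}W_t$ we get
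$$\Big\|1_\Omega\sum_{t\in I}x_t'\Big\|_{L_p}\le C\Big\|\frac{\|W_Iv\|_2}{\sqrt m}+\frac{\|W_I\|_F}m\Big\|_{L_p}\le C\Big(\sqrt{\frac dm}+\frac dm\Big)\sqrt{|I|}.$$
The last step uses Lemma 1(i) entrywise and Minkowski's inequality in $L_{p/2}$. Hence $T(x')=o_P(1)$ by Lemma 1(ii).

For the second term of (11), note that
$$|y^\top M^{-1}y-z^\top M^{-1}z|\le K\|y-z\|_2\|y+z\|_2.$$
So A–i gives $[y^\top M^{-1}y]_p\le Cd$, and by Lemma 1 this term contributes $O_P(d/m)$ to $T(x)$.

For the third term, on $\Omega$,
$$\|\hat M^{-1}-M^{-1}\|_F\le K^2\|\hat M-M\|_F=O_P(d/\sqrt m).$$
By (10) and the Cauchy–Schwarz inequality, it contributes $O_P(d^2/m^{3/2})=o_P(1)$. ∎

From now on, subscripts $1$ and $2$ on $Q$, $T$ and $\hat\sigma$ stand for $(m_0+n,N)$ and $(m+n,n)$. Since $n\le N\le m$ and $k'\le k$, the definition of $g$ gives
$$\sqrt{n/m}\;g(n,k')\le g(N,k).\tag{12}$$

**Proof of Theorem 2:** The means are constant up to time $m+2n$. The pilot's drift therefore cancels between the two parts of $R$, and
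$$R(k)=Q_1\big((\tilde f^2)^\circ;k\big)+Q_2(D^\circ;k')+\sum_{i=1}^k\big(\theta_{m+i}(\hat f)-\theta_1(\hat f)\big).$$
Apply (9) to $(\tilde f,f_0)$ with $s=m_0$, and to $(\hat f,\tilde f)$ with $s=m$. By (4),
$$T_1\big((\tilde f^2-f_0^2)^\circ\big)=o_P(1),\qquad T_2(D^\circ)=o_P\big(\sqrt{n/m}\big).$$
By (12), both $Q_2(D^\circ;k')$ and the second term of $\Gamma(k)$ are $o_P(1)g(N,k)$, uniformly in $k$. We may also replace $\tilde f$ by $f_0$ in $Q_1$ and $\hat\sigma_1$. Lemma 2 then gives $\hat\sigma_1/\sigma_0\to1$ in probability. Since $N/m\to1$, we have $g(N,k)/g(m,k)\to1$ uniformly. This proves the claim on $\Gamma$.

For $\xi=(f_0^2)^\circ$, (6) and Lemma 1 give
$$\sup_k\frac{|Q_1(\xi;k)-Q_{0,m}(\xi;k)|}{g(m,k)}\le\sqrt m\,\Big|\frac1N\sum_{t=m-N+1}^m\xi_t-\frac1m\sum_{t=1}^m\xi_t\Big|=o_P(1).$$
This proves the expansion of $R$. Under $H_0$ the drift vanishes, and Lemma 2 gives the limit. ∎

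**Proof of Corollary 1:** Lemma 1(i), applied to each coordinate with $r=q$, bounds the $L_2$ norms of $\|Y_t-Y_t^{[s]}\|_2$ and $\|Y_t-Y_t^{[s]}\|_\infty$ by $C\sqrt d\,(t-s)^{1/2-\beta}$ and $Cd^{1/q}(t-s)^{1/2-\beta}$, respectively. Applied to $v$, it gives the bound $C(t-s)^{1/2-\beta}$.

In case (i), let $\mathcal F$ be the $\ell_2$ ball about $v$ of radius $\varrho=L_m\sqrt{r_d/m_0}$, where $L_m\to\infty$ slowly. Then (3) holds with $\kappa=C(1+\varrho\sqrt d)$. In case (ii), take the $\ell_1$ ball of radius $\varrho=\sqrt{n/m}$, for which $\kappa=C(1+\varrho d^{1/q})$. In both cases the stated conditions imply A–iii and (4). For independent data take $\kappa=0$. ∎

**Proof of Theorem 3:** (i) By (8) we may replace $Y_t$ by $Y_t^{[m]}$ and condition on $\hat f$. Every nonrandom sequence $f_m\in\mathcal F$ has a subsequence along which $\sigma(f_m^2)$ converges to a positive limit, and Lemma 2 applies there. The convergence is therefore uniform over $\mathcal F$, which proves (i). The same argument with $s=m_0$ applies to the pilot on its window.

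(ii) Fix $\eta>0$. By (12), a signal implies one of the events
$$\sup_{k\ge\delta N}\frac{|Q_1(\tilde f^2;k)|}{g(N,k)}>c\hat\sigma_1(\tilde f^2)-2\eta,\qquad\sup_k\frac{|Q_2(D;k)|}{g(n,k)}>\lambda c\hat\sigma_2(D)+2\eta\sqrt{\frac nm}.$$
By the argument for (i), the first has upper limiting probability at most $P(\mathcal S_\delta\ge c-2K\eta)$.

By (8), outside an event of vanishing probability, the second implies the same inequality for the data $Y_t^{[m]}$, with $\eta$ in place of $2\eta$. Condition on the learners and divide by $w=\sigma(D)+\sqrt{n/m}$. By assumption, $[D/w]_p$ is bounded outside an event of arbitrarily small probability. Along any nonrandom subsequence of such functions with $\sigma(D)/w\to s\in[0,1]$, Lemma 2 bounds the upper limiting probability by
$$P\big(s\mathcal S_0\ge\lambda cs+\eta(1-s)\big)\le P(\mathcal S_0\ge\lambda c).$$
The bound is therefore uniform over these functions. Let $\eta\to0$. ∎

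**Proof of Theorem 4:** Put $r=m^{-1/2}+\rho n^{-1/2}$. The quantities $R(k^*)$, $\hat\theta$ and $\Gamma$ depend only on the data up to time $m+k^*$, so we may bound them under $H_0$. Lemma 3 gives
$$T_1\big((\tilde f^2)^\circ\big)=O_P(1),\qquad T_2(D^\circ)=O_P(\sqrt n\,r).$$
For $k=O(m)$ we have $g(N,k)=O(\sqrt m)$ and $g(n,k)=O(m/\sqrt n)$. Hence $R(k^*)$, $\Gamma(k^*+m)$ and $m(\hat\theta-\theta_1(\hat f))$ are all $O_P(mr)$. The claim follows from
$$R(k^*+m)=R(k^*)+\sum_{i=1}^m\hat f(Y_{m+k^*+i})^2-m\hat\theta=m\Delta+O_P(mr).\qquad∎$$

**Proof of Theorem 5:** We use the fact that a parameter and a draw from its posterior have the same joint law with the data, often called the Nishimori identity.

Let $d'=d-1$ and $\omega^2=\min(1/m,\ \eta^2/(2nd'))$. Draw $\mu\sim N(0,\omega^2I_{d'})$. Given the training sample, draw $\mu'$ from the posterior of $\mu$, using an independent seed. For each $\mu$, consider two scenarios:

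- In the null scenario, the learner returns the constant vector $(1,\rho\mu/\|\mu\|_2)$.
- In the alternative scenario, it returns $(1,\rho\mu'/\|\mu'\|_2)$, and the mean changes to $(1,\mu')$.

The pairs $(\mu_j,\mu_j')$ are i.i.d. centred Gaussian, with variances $\omega^2$ and correlation $m\omega^2/(1+m\omega^2)\le1/2$. Since $d'\omega^2\le1/2$, both vectors have norm at most one with probability tending to one. With $z=\mu^\top\mu'/\|\mu'\|_2$, the law of large numbers gives
$$\Delta=(1+\rho\|\mu'\|_2)^2-(1+\rho z)^2\ge\rho(\|\mu'\|_2-z)\ge\big(\tfrac12-o_P(1)\big)\rho\,\omega\sqrt{d'}$$
with probability tending to one. Since $\rho\,\omega\sqrt{d'}\ge3\Delta_m/\sqrt2$, it follows that $P(\Delta\ge\Delta_m)\to1$.

Now modify the alternative so that the $2n$ observations after time $m$ also have mean $(1,\mu')$. The total variation distance between $N(x,I)$ and $N(y,I)$ is at most $\|x-y\|_2/2$. So the modification changes the joint law by at most
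$$\tfrac12\sqrt{2n}\;\mathbb E\|\mu-\mu'\|_2\le\sqrt{nd'\omega^2}\le\eta .$$
The training sample has the same joint law with $\mu'$ as with $\mu$. After averaging over $\mu$, the law of $\hat v$ and the entire stream in the modified alternative is therefore exactly their law under the null.

Thus the sum of the two probabilities in the theorem has prior mean at least $1-\eta-o(1)$. As the prior probability of $\|\mu\|_2>1$ vanishes, some $\mu$ with $0<\|\mu\|_2\le1$ attains this bound. ∎

**Proof of Theorem 6:** Letting $k\to\infty$ in the definition of $V_m$, the strong law gives
$$V_m\ge\sqrt m\,|\hat v^\top(M-\hat M)\hat v|\,/\,\hat\sigma_{0,m}(h).$$
We show that the numerator diverges and that the denominator is $O_P(1)$.

(i) Let $v$ be the population minimum variance portfolio. Rescale the data so that $v^\top\Sigma v=1$, which leaves $V_m$ unchanged. Let the columns of $A$ be a basis of the zero-sum vectors with $A^\top\Sigma A=I$. Since $\Sigma v$ is a constant vector, $(v^\top Y_t,A^\top Y_t)$ is standard normal.

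We have $\hat v=v-A\hat x$, where $\hat x$ is the least squares coefficient of $v^\top Y_t$ on $A^\top Y_t$. Consequently
$$m\,\hat v^\top\hat M\hat v\sim\chi^2_{m-d+1},\qquad\hat v^\top\Sigma\hat v=1+\|\hat x\|_2^2,\qquad\mathbb E\|\hat x\|_2^2=\frac{d-1}{m-d}.$$
The numerator is therefore at least $d/\sqrt m-O_P(1)$.

(ii) Here $u=\hat v-v=(m\hat M)^{-1/2}z$, where $z$ is standard normal and independent of the design. The variable $\chi=m\|z\|_2^2/(z^\top\hat M^{-1}z)$ has the $\chi^2_{m-d+1}$ law. Since $\sqrt m\ll d\ll m$,
$$u^\top(I-\hat M)u=\frac{\|z\|_2^2}m\Big(\frac m\chi-1\Big)=(1+o_P(1))\frac{d^2}{m^2}.$$
The term $v^\top(I-\hat M)v$ is $O_P(m^{-1/2})$. So is $u^\top(I-\hat M)v$, because it is conditionally centred and $\|\hat M-I\|_{op}\to0$ in probability. The numerator is thus of order $d^2/m^{3/2}\to\infty$.

In both cases the vector $(\hat v^\top Y_t)_{t\le m}$ has a rotation invariant law and squared length $O_P(m)$. It is therefore distributed as a standard normal vector in $\mathbb R^m$ multiplied by an $O_P(1)$ scalar. Hence $\hat\sigma_{0,m}(h)=O_P(1)$. ∎

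**Proof of Theorem 7:** The assumptions imply $d\to\infty$. We may take $d=2d'+1$, adding an independent coordinate if necessary. Let $\zeta_t\in\mathbb R$ and $X_t,X_t'\in\mathbb R^{d'}$ be independent standard normal. With $L=3n$, set
$$Y_t=\Big(1+\zeta_t,\ X_t,\ X_t'+L^{-\beta}\sum_{\ell=1}^LX_{t-\ell}\Big),\qquad v=(1,0,0).$$
This process is stationary and satisfies A–i in every direction, as well as A–ii.

Put $W=\sum_{s=m-n+1}^mX_s$ and $\hat v=v+u$ with $u=(0,0,\rho W/\|W\|_2)$. By assumption we can choose $\rho^2\le r_d/m$ such that $\nu=\rho L^{-\beta}\sqrt{nd'}$ satisfies $\nu\le1$ and $\nu\sqrt m\to\infty$.

Condition on $X_{m-n+1},\dots,X_m$. For $m+n<t\le m+2n$, the variable $u^\top Y_t$ is Gaussian with mean $\hat\nu=\rho L^{-\beta}\|W\|_2=(1+o_P(1))\nu$ and variance $\rho^2(1+2nL^{-2\beta})$. For $t>m+L$ it is centred, with variance $\rho^2(1+3nL^{-2\beta})$. Now
$$D(Y_t)=2(1+\zeta_t)\,u^\top Y_t+(u^\top Y_t)^2.$$
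Its conditional mean on the calibration window exceeds its conditional mean after time $m+L$ by $2\hat\nu+\hat\nu^2-\nu^2/d'$. This is at least $\nu$ with probability tending to one.

Apply Lemma 1 conditionally. The calibration average of $D$ is within $O_P((\nu+\rho)/\sqrt n)$ of its conditional mean, and $\hat\sigma_2(D)=O_P(\nu+\rho)$. The pilot's calibration error is $O_P(m^{-1/2})$, and $\hat\sigma_1=O_P(1)$. Since $\rho/\sqrt n\le m^{-1/2}=o(\nu)$, the ergodic theorem gives
$$\lim_{k\to\infty}\frac{|R(k)|}k\ge\nu-o_P(\nu),\qquad\lim_{k\to\infty}\frac{\Gamma(k)}k=\frac{\hat\sigma_1}{\sqrt N}+\frac{\lambda\hat\sigma_2}{\sqrt n}=o_P(\nu).$$
Hence the detector signals with probability tending to one. ∎
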